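# From the Shape of a Query to the Number of Its Highly Responsible Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causes for a query answer are ranked by their responsibilities. We ask how many tuples can occupy the top of this ranking. For every union of boolean conjunctive queries without built-ins, the largest possible number of causes with responsibility at least $1/k$ is $\Theta(k^\delta)$, where $\delta$ is an integer that can be read off the minimized query. The *most* responsible causes behave differently. When their responsibility is at least $1/k$, their largest possible number is at most linear in $k$ for a self-join-free conjunctive query without a triad, and at least quadratic for one with a triad. With self-joins, this number need not grow like any power of $k$: for a fixed conjunctive query with six atoms, it is both $k^{3-o(1)}$ and $o(k^3)$.

## 1 Introduction

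A user who asks why a query is true needs an explanation that is short enough to inspect. Meliou et al. [12] proposed to explain an answer by its *actual causes*, and to rank them by *responsibility*. A tuple has responsibility at least $1/k$ if it becomes indispensable for the answer after fewer than $k$ other tuples are deleted.

Salimi and Bertossi [16] concentrated on the top of this ranking. They showed that testing a tuple against the threshold $1/k$ is fixed-parameter tractable in $k$. They also studied the *most responsible causes*, and related them to minimum hitting sets and to cardinality repairs. This suggests two explanations that a system could return: all causes that reach a threshold, or all most responsible causes. In this work we ask how long these two lists can be.

To our knowledge, the available bounds all come from general hypergraphs. If the hyperedges have size at most $d$, the union of the minimal hitting sets of size at most $k$ has $O(k^d)$ elements, and this is tight [6, 7, 2]. For minimum hitting sets, the bound of Gyárfás, Lehel and Tuza on $\tau$-critical hypergraphs [10] gives $O(k^{d-1})$. Applied to a query, these results use only its number $d$ of atoms. We look for bounds that are right for the individual query, as the bound of [3] is for the size of a join.

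The structure of the query has been used to classify the complexity of responsibility, and of *resilience*, the least number of deletions that falsify the query [12, 9, 11]. The *triads* of Freire et al. [9] are central to that work. We will see that they also have a purely combinatorial effect.

Our main results are as follows. Queries are fixed and have no built-ins, and no complexity assumption is used.

1. For every union of boolean conjunctive queries, with self-joins and constants allowed, the maximum number of causes with responsibility at least $1/k$ is $\Theta(k^\delta)$. Here $\delta$ is the *elimination depth* of the minimized query. A list of $O(k^\delta)$ tuples containing all these causes can be computed in polynomial time.

2. For self-join-free conjunctive queries we obtain a dichotomy. Among instances whose highest responsibility is at least $1/k$, the maximum number of most responsible causes is at most $dk$ if the query has no triad, and $\Omega(k^2)$ otherwise. When all tuples are endogenous there is a similar dichotomy, whose criterion is the one for tractability of resilience in [9].

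3. For one conjunctive query with self-joins, the maximum number of most responsible causes lies between $k^3/2^{O(\sqrt{\log k})}$ and $o(k^3)$. So no theorem of the form in item 1 holds for most responsible causes, whatever exponent is proposed.

Section 2 fixes the notation. Sections 3, 4 and 5 present the three results, and Section 6 discusses what remains open. The proofs are in the appendix.

## 2 Preliminaries

An instance is a finite set $D=D^n\cup D^x$ of tuples, partitioned into *endogenous* and *exogenous* ones. We identify a boolean conjunctive query (BCQ) $Q$ with its set of atoms. It is *self-join-free* if no predicate occurs twice. A *match* of $Q$ is a homomorphism $h:Q\to D$ that fixes constants, and its image $h(Q)$ is a *witness*. The witnesses of a union of BCQs (UBCQ) are those of its disjuncts.

Two variables of a BCQ are *adjacent* if they occur in a common atom. Connected sets of variables and components refer to this graph. An atom $\alpha$ *meets* a set of variables if $\mathrm{var}(\alpha)$ intersects it. We write $[n]=\{1,\dots,n\}$.

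A UBCQ is *minimized* if every endomorphism of a disjunct is an automorphism, and there is no homomorphism between distinct disjuncts. Every UBCQ is equivalent to a minimized one [5, 15].

**Causes and hitting sets.** A set $\Gamma\subseteq D^n$ is a *contingency set* for $t\in D^n$ if $D\setminus\Gamma\models Q$ and $D\setminus(\Gamma\cup\{t\})\not\models Q$. If one exists, $t$ is a *cause*. Its *responsibility* is $\rho(t)=1/(1+|\Gamma|)$ for a smallest such $\Gamma$ [12]. Other tuples have responsibility $0$. Equivalent queries give the same responsibilities.

A *hitting set* (HS) is a subset of $D^n$ that intersects every witness. Let $\tau(D)$ be the minimum size of an HS, or $\infty$ if there is none. Causes exist exactly when $0<\tau(D)<\infty$. A set $\Gamma$ is a contingency set for $t$ exactly when $\Gamma\cup\{t\}$ is an HS and $\Gamma$ is not. This gives the characterization of [16], in the following form.

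**Lemma 1.** (a) $\rho(t)\ge 1/k$ iff there are an HS $H$ with $|H|\le k$ and a witness $W$ with $H\cap W=\{t\}$. (b) The most responsible causes are the elements of the minimum HSs, and their responsibility is $1/\tau(D)$. □

**The two counting functions.** These are the quantities that we study.

**Definition 2.** Let $Q$ be a UBCQ and $k$ a positive integer.

(a) $N_Q(k)$ is the maximum, over all instances, of the number of tuples $t$ with $\rho(t)\ge1/k$.

(b) $M_Q(k)$ is the maximum, over all instances with $\tau(D)\le k$, of the number of most responsible causes.

(c) $N^\circ_Q(k)$ and $M^\circ_Q(k)$ are the same maxima over instances with $D^x=\emptyset$. □

The size of $D$ is unrestricted, but Proposition 5 shows that the maxima are finite. Clearly $M^\circ_Q\le M_Q\le N_Q$.

**Repairs.** A *cardinality repair* (C-repair) of $D$ for the constraint $\neg Q$ is a largest subset of $D$ that falsifies $Q$. When $D^x=\emptyset$, the C-repairs are the complements of the minimum HSs. Hence $M^\circ_Q(k)$ is also the largest number of tuples that are absent from some C-repair, among instances that can be repaired with $k$ deletions.

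**Example 3.** Consider the running query of [16], $Q_0:\exists xy\,(S(x)\wedge R(x,y)\wedge S(y))$. Let $D=D^n$ contain $S(i)$ for $0\le i\le k$, and $R(i,j)$ for $0\le i<j\le k$. The smallest HS that keeps exactly $j$ of the $S$-tuples has size $k+1-j+\binom j2$. The minimum is $k$, attained for $j=1$ and $j=2$. So all $\binom{k+2}2$ tuples are most responsible causes. □

## 3 Causes Above a Responsibility Threshold

The exponent of $N_Q$ is the length of the longest run of a simple process. We choose a component, remove the variables of an atom that meets it, and continue with what remains of that component.

**Definition 4.** For a BCQ $Q$ and $V\subseteq\mathrm{var}(Q)$, put $\delta(\emptyset)=0$, and otherwise
$$\delta(V)=1+\max\{\delta(X\setminus\mathrm{var}(\alpha)) : X\text{ is a component of }V,\ \alpha\in Q\text{ meets }X\}.$$
The *elimination depth* of $Q$ is $\delta(Q)=\delta(\mathrm{var}(Q))$. That of a UBCQ is the maximum over its disjuncts. □

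The usual bounded search for hitting sets branches on the tuples of one small HS. For a query we can do better. Once some variables have values, the remaining components can be matched independently. An HS must therefore destroy all matches of a single component, and the search can continue inside that component.

**Proposition 5.** If $Q$ is a union of $m$ BCQs with at most $d$ atoms each, then $N_Q(k)\le md\,(d^2k)^{\delta(Q)}$. □

For the converse we unfold the query into a tree, following a longest run. Trees also give the lower bound for general hypergraphs [6, 2]. Here we must in addition show that the joins create no unintended witnesses.

**Proposition 6.** If $Q$ is a minimized UBCQ and $\delta=\delta(Q)\ge1$, then $N^\circ_Q(k)\ge(k/\delta)^\delta$. □

A query with $\delta(Q)=0$ has no variables, and its two functions lie between $1$ and its number of atoms. We obtain:

**Theorem 7.** For every minimized UBCQ $Q$, both $N_Q(k)$ and $N^\circ_Q(k)$ are $\Theta(k^{\delta(Q)})$. □

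The proof of the upper bound can be made algorithmic.

**Corollary 8.** For a fixed UBCQ $Q$, given $D$ and $k$, one can compute in polynomial time a set of $O(k^{\delta(Q)})$ tuples that contains every $t$ with $\rho(t)\ge1/k$. □

**Example 9.** We omit quantifiers. The path $R_1(x_0,x_1)\wedge\dots\wedge R_d(x_{d-1},x_d)$ has depth $d$, as we can remove its atoms from left to right. The star $R_1(x,y_1)\wedge\dots\wedge R_d(x,y_d)$ has depth $2$ for every $d\ge2$, so its function is $\Theta(k^2)$, where the hypergraph bound gives $O(k^d)$. The triangle $R(x,y)\wedge S(y,z)\wedge T(z,x)$ and the query $Q_0$ also have depth $2$. □

## 4 Most Responsible Causes Without Self-Joins

We use the triads of [9], stated in terms of sets of variables.

**Definition 10.** Three atoms of a BCQ form a *triad* if, for each two of them, there is a connected set of variables that these two meet and the third does not. An atom $\alpha$ is *minimal* if no atom $\beta$ has $\mathrm{var}(\beta)\subsetneq\mathrm{var}(\alpha)$. □

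In the absence of triads, the flow method of [12, 9] applies (see also [11]). The part we need is the packing of witnesses given by a maximum flow.

**Proposition 11.** Let $Q$ be a self-join-free BCQ and $\tau(D)<\infty$. Suppose that (a) $Q$ has no triad, or (b) $D^x=\emptyset$ and $Q$ has no triad of minimal atoms. Then there are $\tau(D)$ witnesses no two of which share an endogenous tuple. □

A minimum HS must spend one tuple on each of these witnesses. So they contain all the most responsible causes.

For queries with a triad, we first produce many ties in a graph problem. A *triangle cover* of a graph is a set of edges that contains an edge of every triangle.

**Lemma 12.** For every $n\ge2$ there is a 3-colorable graph whose minimum triangle covers have size at most $36n$, and together contain at least $n^2$ edges. □

The encoding of triangles into a triad from [9] preserves these ties, and we obtain the dichotomy.

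**Theorem 13.** Let $Q$ be a self-join-free BCQ with $d$ atoms.

(a) If $Q$ has no triad, then $M_Q(k)\le dk$. Otherwise $M_Q(k)\ge\lfloor k/36\rfloor^2$ for $k\ge72$.

(b) If $Q$ has no triad of minimal atoms, then $M^\circ_Q(k)\le dk$. Otherwise $M^\circ_Q(k)\ge\lfloor k/36\rfloor^2$ for $k\ge72$. □

**Example 14.** (ex. 3 and 9 cont.) The path has no triad. It has $N_Q(k)=\Theta(k^d)$, but $M_Q(k)\le dk$.

The triangle is a triad of minimal atoms and has depth $2$, so all four of its functions are $\Theta(k^2)$. If we add an atom $A(x)$, only $A(x)$ and $S(y,z)$ are minimal. Then $M^\circ_Q(k)\le4k$, while $M_Q(k)$ remains $\Omega(k^2)$.

Finally, $Q_0$ has no triad, and yet $M^\circ_{Q_0}(k)=\Theta(k^2)$. So Theorem 13 does not extend to self-joins. □

## 5 Most Responsible Causes Without a Power Law

The results so far suggest that $M_Q(k)$ should always be $\Theta(k^e)$ for some $e$ depending on $Q$. The following query shows otherwise:
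$$Q^*:\ \exists x\,y\,y'z\ \big(A(x)\wedge R(x,y)\wedge B(y,y')\wedge B(y',y)\wedge T(y,z)\wedge A(z)\big).$$
It is minimized and has depth $4$, so $N_{Q^*}(k)=\Theta(k^4)$.

Informally, having about $k^3$ most responsible causes requires about $k$ minimum HSs with large disjoint sets of $B$-tuples. In each HS, the deletion of those $B$-tuples must be forced by disjoint pairs of surviving $A$-tuples. These pairs behave like large induced matchings in a dense graph, the configuration studied by Ruzsa and Szemerédi [14]. Such configurations exist if we accept a loss of $k^{o(1)}$, but not with a constant loss.

For the lower bound we use Behrend's idea of taking lattice points on a sphere [4]. Related constructions give induced matchings in [14, 1] and lower bounds for hitting-set kernels in [8]. The additional task here is to make all the intended HSs exactly optimal.

**Proposition 15.** $M^\circ_{Q^*}(k)\ge k^3/2^{O(\sqrt{\log k})}$. □

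For the upper bound we show that, in every instance, the minimum HSs draw nearly all their $B$-tuples from a common pool of subquadratic size. The proof uses the triangle removal lemma.

**Lemma 16.** For every $\varepsilon\in(0,1]$ there is a $k_0$ with the following property for $Q^*$. If $k\ge k_0$ and $\tau(D)\le k$, there is a set $B^*$ of at most $2\varepsilon k^2$ $B$-tuples such that every minimum HS has fewer than $\varepsilon k$ $B$-tuples outside $B^*$. □

**Proposition 17.** $M_{Q^*}(k)=o(k^3)$. □

From Propositions 15 and 17 we obtain:

**Theorem 18.** $\ k^3/2^{O(\sqrt{\log k})}\le M^\circ_{Q^*}(k)\le M_{Q^*}(k)=o(k^3)$. In particular, neither function is $\Theta(k^e)$ for any real $e$. □

## 6 Discussion and Conclusions

Reporting the causes that reach a threshold and reporting the most responsible causes lead to different extremal problems. For UBCQs, the first has a complete answer up to constant factors. The second can have a much smaller answer, and for $Q^*$ its growth is not a power of $k$.

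**Self-join-free queries with a triad.** We have shown that $M_Q(k)$ lies between $\Omega(k^2)$ and $O(k^{\delta(Q)})$. This determines its order when $\delta(Q)=2$. We have not determined it in general, and we do not know whether a self-join-free query can behave like $Q^*$.

**Consistent answers.** Theorems 13(b) and 18 also count the tuples of $D$ that are not consistently true under C-repairs. In particular, a single denial constraint over unary and binary predicates suffices for the behavior in Theorem 18.

**Built-ins.** The proof of Proposition 6 folds an instance back onto the query, which does not preserve inequalities. The exponent for queries with $\ne$, such as the violation views of functional dependencies, is left open.

## A Appendix: Proofs of Results

### Proof of Proposition 5

By Lemma 1(a), a tuple with responsibility at least $1/k$ for a union has responsibility at least $1/k$ for some disjunct. So we may assume that $Q$ is a BCQ.

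A *state* is a pair $(P,g)$. Here $P\subseteq Q$, the map $g$ assigns constants to the variables of $P$ outside a set $V\subseteq\mathrm{var}(P)$ of *free* variables, and $P$ contains every atom of $Q$ that meets $V$. Its *images* are the sets $h(P)$, for matches $h$ of $P$ that agree with $g$. Let $\mathrm{Crit}(P,g)$ contain the tuples $t$ for which some $H\subseteq D$ with $|H|\le k$ intersects every image, and intersects one image exactly in $\{t\}$. We show by induction on $\delta(V)$ that
$$|\mathrm{Crit}(P,g)|\le d\,(d^2k)^{\delta(V)}.$$
By Lemma 1(a), the case $(Q,\emptyset)$ gives the proposition. If $V=\emptyset$, there is at most one image, and the bound holds.

*Splitting.* For a component $X$ of $V$, let $Q_X$ be the set of atoms that meet $X$. Then $(Q_X,g)$ is a state with free set $X$. We claim that
$$\mathrm{Crit}(P,g)\subseteq\{g(\alpha):\alpha\in P\text{ does not meet }V\}\ \cup\ \bigcup_X\mathrm{Crit}(Q_X,g).\tag{1}$$
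Take $t$, $H$ and $h$ as in the definition, with $H\cap h(P)=\{t\}$. If $t$ is not one of the tuples $g(\alpha)$, then $H$ contains none of them. If every $(Q_X,g)$ had an image disjoint from $H$, these would combine into an image of $(P,g)$ disjoint from $H$. So for some $X$, the set $H$ intersects all images of $(Q_X,g)$. In particular $H\cap h(Q_X)=\{t\}$, which proves (1). The atoms $\alpha$ and components $X$ in (1) number at most $d$ in total.

*Branching.* If $\mathrm{Crit}(Q_X,g)\ne\emptyset$, fix one set $H_0$ of at most $k$ tuples that intersects all images of $(Q_X,g)$. Let $t\in\mathrm{Crit}(Q_X,g)$, as shown by $H$ and $h$. Then $h(\alpha)\in H_0$ for some $\alpha\in Q_X$. Extend $g$ to $g'$ by the values of $h$ on $\mathrm{var}(\alpha)$. The same $H$ and $h$ show that $t\in\mathrm{Crit}(Q_X,g')$.

The map $g'$ is determined by $\alpha$ and $h(\alpha)$, so there are at most $dk$ possibilities for it. Its free set $X\setminus\mathrm{var}(\alpha)$ has depth at most $\delta(V)-1$. By induction,
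$$|\mathrm{Crit}(Q_X,g)|\le dk\cdot d(d^2k)^{\delta(V)-1}=(d^2k)^{\delta(V)}.$$
Substituting in (1) completes the proof. □

### Proof of Proposition 6

Let $P$ be a disjunct of depth $\delta$. Definition 4 gives connected sets $X_1\supseteq\dots\supseteq X_\delta$ and atoms $\alpha_1,\dots,\alpha_\delta$ such that $\alpha_j$ meets $X_j$ but not $X_{j+1}$, where $X_{\delta+1}=\emptyset$. For a variable $v$, let $\ell(v)$ be the number of sets $X_j$ that contain $v$.

Put $n=\lceil k/\delta\rceil$. For $\sigma\in[n]^\delta$, define
$$h_\sigma(v)=(v,\sigma_1,\dots,\sigma_{\ell(v)}),$$
regarded as a new constant. Let $D=D^n=\bigcup_\sigma h_\sigma(P)$. The map $\pi$ that sends $(v,\dots)$ to $v$ and fixes the original constants is a homomorphism $D\to P$.

We claim that the sets $h_\sigma(P)$ are the only witnesses. A match of another disjunct, composed with $\pi$, would contradict minimization. If $h$ is a match of $P$, then $\pi h$ is an automorphism of $P$. Replacing $h$ by $h(\pi h)^{-1}$, which has the same image, we may assume that $\pi h$ is the identity.

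Then, for each atom $\beta$, we have $h(\beta)=h_\sigma(\beta)$ for some $\sigma$ depending on $\beta$. So adjacent variables of $X_j$ receive sequences with the same $j$-th index. Since $X_j$ is connected, this index is the same throughout $X_j$. Hence $h=h_\sigma$ for a single $\sigma$, as claimed.

The tuple $h_\sigma(\alpha_j)$ determines, and is determined by, $\sigma_1,\dots,\sigma_j$. Denote it by $t(\sigma_1,\dots,\sigma_j)$, and put
$$H_\sigma=\{t(\sigma)\}\cup\{t(\sigma_1,\dots,\sigma_{j-1},a): j\in[\delta],\ a\in[n]\setminus\{\sigma_j\}\}.$$
For $\sigma'\ne\sigma$, the first position where they differ gives a tuple of $H_\sigma\cap h_{\sigma'}(P)$. Also $H_\sigma\cap h_\sigma(P)=\{t(\sigma)\}$, because $h_\sigma(\alpha_j)$ is the only tuple of $h_\sigma(P)$ that $\pi$ sends to $\alpha_j$. Finally, $|H_\sigma|=\delta(n-1)+1\le k$. By Lemma 1(a), the $n^\delta$ tuples $t(\sigma)$ have responsibility at least $1/k$. □

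### Proof of Corollary 8

Run the recursion in the proof of Proposition 5, and output the tuples $g(\alpha)$ that arise in (1), including those of states with no free variables. To obtain $H_0$, greedily choose a maximal family of pairwise disjoint images of $(Q_X,g)$. If it has more than $k$ members, then $\mathrm{Crit}(Q_X,g)$ is empty. Otherwise its union has at most $dk$ tuples and intersects all images, and we use it as $H_0$.

This loses a factor $d$ per level. The recursion has constant depth, and each state takes polynomial time and has polynomially many successors. □

### Proof of Proposition 11

We use Tucker's theorem [17]. Given a family of subsets of a finite set, either the set has a linear order in which all members of the family are intervals, or it has an *asteroidal triple*. This consists of three elements, each two of which are joined by a chain of members that avoid the third, with consecutive members intersecting.

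Let $\mathcal A$ be the set of all atoms in case (a), and of the minimal atoms in case (b). For every connected set $X$ of variables, let $\mathcal A_X$ contain the atoms of $\mathcal A$ that meet $X$. If $\mathcal A_X$ and $\mathcal A_{X'}$ intersect, then $X\cup X'$ is connected. So an asteroidal triple for the family $\{\mathcal A_X\}$ would be a triad in $\mathcal A$. Hence there is an order $\alpha_1,\dots,\alpha_m$ of $\mathcal A$ in which every $\mathcal A_X$ is an interval.

Suppose that two matches $h,h'$ agree on $\alpha_j$. For each component $X$ of $\mathrm{var}(Q)\setminus\mathrm{var}(\alpha_j)$, the interval $\mathcal A_X$ omits $\alpha_j$. Use $h'$ on the components whose interval lies after $\alpha_j$, and $h$ on all other variables. Every atom meets at most one component, so the result is a match. It agrees with $h$ on $\alpha_1,\dots,\alpha_j$ and with $h'$ on $\alpha_j,\dots,\alpha_m$.

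Form a layered digraph with vertices $h(\alpha_j)$ and arcs $h(\alpha_j)\to h(\alpha_{j+1})$, for all matches $h$. The layers are disjoint because $Q$ is self-join-free. By repeated use of the previous paragraph, every path from the first layer to the last lies in a witness.

Give endogenous vertices capacity $1$ and exogenous ones infinite capacity. In both cases a finite cut exists. The integral max-flow min-cut theorem gives, for some $\nu$, an HS of size $\nu$ and $\nu$ witnesses that share no endogenous image of an atom of $\mathcal A$.

In case (a), these witnesses share no endogenous tuple. The same holds in case (b), because two matches that agree on an atom also agree on a minimal atom. Therefore $\tau(D)=\nu$. □

### Proof of Lemma 12

*A vertex cover instance.* Let $F$ have vertices $z_1,\dots,z_n$, $q_1,\dots,q_{n-1}$ and $p_2,\dots,p_n$. The vertices with the same subscript form a clique, and there are further edges $q_ip_{i+1}$. So $F$ has $3n-2$ vertices and $4n-5$ edges.

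An independent set of $F$ has at most $n$ vertices. One of size $n$ contains some $z_i$, since otherwise it must contain $q_1,q_2,\dots,q_{n-1}$ in turn, and then it misses the last clique. For every $i$, the set $\{q_1,\dots,q_{i-1},z_i,p_{i+1},\dots,p_n\}$ is independent.

Take $F$ and a copy $F'$, and add all *cross edges* $z_iz'_j$. The result has independence number $2n-1$, which becomes $2n$ if any one cross edge is removed. So its vertex cover number is $4n-3$, and it drops when a cross edge is removed.

Now replace each edge of $F$ and $F'$ by a path with nine edges, and call the result $J$. Subdividing an edge twice raises the vertex cover number of any graph by exactly one [13]. So $J$ has vertex cover number $4n-3+8(4n-5)\le36n$, and this number still drops when a cross edge is removed.

*From edges to triangles.* The graph $G$ has a vertex $c$ of color $0$. For each vertex $u$ of $F$ or $F'$ it has a vertex $a_u$, of color $1$ or $2$ respectively, and an edge $ca_u$ that *represents* $u$. For every cross edge $uv$, add the edge $a_ua_v$.

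For every edge $uv$ of $F$ or $F'$, take a sequence $b_0,\dots,b_{10}$ with
$$b_0=b_9=c,\qquad b_1=a_u,\qquad b_{10}=a_v,$$
and with $b_2,\dots,b_8$ new. Join each $b_i$ to $b_{i+1}$ and $b_{i+2}$, where these exist. Color $b_i$ by $i\bmod3$ for $F$, and by $-i\bmod3$ for $F'$. The coloring is proper. The ten edges $b_ib_{i+1}$ represent the ten vertices of the path that replaces $uv$ in $J$.

A triangle that contains a new vertex lies within that vertex's sequence. There the neighbors of $c$ are $b_1,b_2,b_7,b_8,b_{10}$, and they span only the edges $b_1b_2$, $b_7b_8$ and $b_8b_{10}$. So the triangles of the sequence are exactly its nine consecutive triples. The other triangles of $G$ are $ca_ua_v$, for cross edges $uv$.

Thus the triangles of $G$ correspond to the edges of $J$. Each consists of the representatives of the two endpoints, and a third edge that lies in no other triangle. In a triangle cover, a third edge can be exchanged for a representative. So the minimum size of a triangle cover is the vertex cover number of $J$. For each of the $n^2$ cross edges $uv$, the edge $a_ua_v$ and the representatives of a minimum vertex cover of $J-uv$ form a minimum triangle cover. □

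### Proof of Theorem 13

The upper bounds follow from Proposition 11 and the observation after it. For the lower bounds, take $G$ from Lemma 12 with $n=\lfloor k/36\rfloor$. Let $\alpha_0,\alpha_1,\alpha_2$ be a triad, consisting of minimal atoms in case (b).

For a triangle $\Delta=(c_0,c_1,c_2)$ of $G$, listed by color, put
$$h_\Delta(v)=\big(v,\ (c_i: v\notin\mathrm{var}(\alpha_i))\big).$$
We say that this value, and any tuple containing it, *records* the listed vertices. Let $D=\bigcup_\Delta h_\Delta(Q)$. In case (a), only the images of the triad are endogenous. In case (b), all tuples are.

Let $\{i,j,l\}=\{0,1,2\}$. The atom $\alpha_i$ has a variable outside $\alpha_j$ and a variable outside $\alpha_l$. So $h_\Delta(\alpha_i)$ records exactly $c_j$ and $c_l$, and we identify it with the edge $c_jc_l$.

Let $h$ be any match. As $Q$ is self-join-free, $h$ agrees on each atom with some $h_\Delta$. Consider a connected set of variables that $\alpha_j$ and $\alpha_l$ meet and $\alpha_i$ does not. The values of its variables all record a vertex of color $i$, and by connectivity it is the same vertex. So the edges $h(\alpha_j)$ and $h(\alpha_l)$ share their vertex of color $i$. Hence $h(\alpha_0),h(\alpha_1),h(\alpha_2)$ form a triangle, and every minimum triangle cover is an HS.

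Conversely, every endogenous tuple records at least two vertices. This is clear in case (a). In case (b), if an image of $\beta$ records neither $c_i$ nor $c_j$, then
$$\mathrm{var}(\beta)\subseteq\mathrm{var}(\alpha_i)\cap\mathrm{var}(\alpha_j)\subsetneq\mathrm{var}(\alpha_i),$$
contrary to minimality. An HS intersects every $h_\Delta(Q)$, so replacing each of its tuples by an edge that it records gives a triangle cover.

It follows that minimum triangle covers are minimum HSs. So $\tau(D)\le36n\le k$, and there are at least $n^2$ most responsible causes. □

### Proof of Proposition 15

Let $p\ge2$, $m=2^p$, $C=[m]^p$ and $n=|C|=2^{p^2}$. Squared norms on $C$ take at most $pm^2$ values. So there are $\lambda$ and $S\subseteq C$ with $\|s\|^2=\lambda$ for all $s\in S$, and
$$r:=|S|\ge n/(pm^2).$$
Let $U=\{1-m,\dots,2m\}^p$, which contains $c\pm s$ for all $c\in C$ and $s\in S$. For $u\in U$ and $c\in C$ we have $\|u-c\|^2\le L:=4pm^2$.

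*A graph that selects a sphere.* We use the standard encoding of constraints by independent sets. The vertices of a graph $G$ are partitioned into the following cliques, called *blocks*.

- For $j\in[p]$ and $i\in[r]$, a *digit block* $\{\mathrm{dig}_{j,i,a}:a\in[m]\}$.
- Two blocks $X=\{x_c:c\in C\}$ and $Z=\{z_q:q\in[n]\}$.
- For $u\in U$ and $j\in[p]$, a block $\{\mathrm{sum}_{u,j,a,\sigma}:a\in[m],\ 0\le\sigma\le L\}$. For $j=1$ we keep only the vertices with $\sigma=(u_1-a)^2$.
- For $u\in U$, a block $\{\mathrm{on}_u,\mathrm{off}_u,\mathrm{pass}_u\}$.

The last two items give $p+1$ *blocks of $u$*. The vertices $\mathrm{dig}_{j,i,a}$ and $\mathrm{sum}_{u,j,a,\sigma}$ *assert* that coordinate $j$ equals $a$. The vertex $x_c$ asserts that coordinate $j$ equals $c_j$, for every $j$. Add edges between:

1. any two vertices with conflicting assertions;
2. $\mathrm{sum}_{u,j,a,\sigma}$ and $\mathrm{sum}_{u,j+1,a',\sigma'}$, whenever $\sigma'\ne\sigma+(u_{j+1}-a')^2$;
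3. $\mathrm{off}_u$ and every $\mathrm{sum}_{u,p,a,\lambda}$;
4. any two pass vertices.

The sum vertices compute the partial sums of $\|u-c\|^2$. This gives two properties.

**(P1)** Suppose that an independent set contains digit vertices asserting all coordinates of $c$, and intersects all blocks of a point $u$ with $\|u-c\|^2=\lambda$. Then it contains $\mathrm{on}_u$ or $\mathrm{pass}_u$.

**(P2)** For all $c\in C$, $q\in[n]$ and $u^*\in U$, some independent set intersects every block, contains $x_c$ and $z_q$, and contains $\mathrm{on}_u$ exactly for those $u\ne u^*$ with $\|u-c\|^2=\lambda$.

For (P2), take these vertices, the correct digits and partial sums, $\mathrm{pass}_{u^*}$, and $\mathrm{off}_u$ for all remaining $u$.

*The instance.* All tuples are endogenous. There is a tuple $A(v)$ for every vertex $v$ of $G$. For every edge $vv'$, oriented arbitrarily, take a new constant $e$ and add $R(v,e)$, $B(e,e)$ and $T(e,v')$. For every $(c,s)\in C\times S$, take new constants $y=y_{c,s}$ and $y'=y'_{c,s}$, and add
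$$b_{c,s}:=B(y,y'),\quad B(y',y),\quad R(x_c,y),\quad T(y,z_q)\ \ (q\in[n]),$$
$$R(\mathrm{on}_{c+s},y'),\quad T(y',\mathrm{on}_{c-s}).$$
We classify witnesses by the constant at which their $R$-tuple and $T$-tuple join. There is one *edge witness* at each $e$, one *main witness* at $y_{c,s}$ for each $q$, and one *guard witness* at each $y'_{c,s}$. There are no others.

Let $\kappa$ be the number of vertices of $G$ minus the number of blocks.

*Every HS has size at least $\kappa+r$.* Let $H$ be an HS. Replace any tuple that mentions an edge constant $e$ by $A(v)$, for an endpoint $v$ of that edge. Replace any tuple that mentions $y_{c,s}$ or $y'_{c,s}$ by $b_{c,s}$. The result is an HS and is no larger, so assume that $H$ has this form.

The edge witnesses force $I=\{v:A(v)\notin H\}$ to be independent. Count one *penalty* for each block that $I$ misses and for each $B$-tuple in $H$. Then $|H|$ is $\kappa$ plus the number of penalties.

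If $I$ misses all $r$ digit blocks of some coordinate, we are done. Otherwise its digit vertices assert a unique $c\in C$. Assign to each $s\in S$ the tuple $b_{c,s}$ and the blocks of $c+s$ and $c-s$. The $2r$ points $c\pm s$ are distinct, because the vectors in $S$ have positive coordinates. So these assignments are disjoint.

Call $s$ *unpaid* if nothing assigned to it causes a penalty. For an unpaid $s$, the guard witness must be hit in $A(\mathrm{on}_{c+s})$ or $A(\mathrm{on}_{c-s})$. By (P1), $I$ then contains $\mathrm{pass}_{c+s}$ or $\mathrm{pass}_{c-s}$. As $I$ has at most one pass vertex, at most one $s$ is unpaid.

If some $s$ is unpaid, then $I$ misses $X$ or $Z$. Otherwise it would contain $x_c$ and some $z_q$, and $H$ would miss a main witness at $y_{c,s}$. In every case there are at least $r$ penalties.

*Many HSs have size $\kappa+r$.* Given $c,s,q$, take $I$ from (P2) with $u^*=c+s$, and put
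$$H=\{A(v):v\notin I\}\ \cup\ \{b_{c,s'}:s'\in S\setminus\{s\}\}\ \cup\ \{T(y_{c,s},z_q)\}.$$
This set has size $\kappa+r$ and intersects all edge witnesses and main witnesses. Suppose that its $A$-tuples miss the guard witness of $(c',s')$. Then
$$2\lambda=\|c'+s'-c\|^2+\|c'-s'-c\|^2=2\|c'-c\|^2+2\lambda,$$
so $c'=c$. Also $s'\ne s$, since $\mathrm{on}_{c+s}\notin I$. So $H$ contains the tuple $b_{c,s'}$ of that witness. Thus $H$ is a minimum HS.

*Counting.* All $n^2r\ge n^3/2^{O(p)}$ tuples $T(y_{c,s},z_q)$ are most responsible causes. There are at least $r$ blocks, so
$$\tau(D)\le|V(G)|\le prm+2n+3^pn\,\big(pm(L+1)+3\big)\le2^{p^2+bp}$$
for an absolute constant $b$. Given a large $k$, choose the largest $p$ with $2^{p^2+bp}\le k$. Then $p\le\sqrt{\log_2k}$ and $n\ge k/2^{O(p)}$, which gives the bound. □

### Notation for the last two proofs

At a constant $y$ we distinguish three kinds of subsets of $D$:

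- *in-pairs* $\{A(x),R(x,y)\}$;
- *out-pairs* $\{T(y,z),A(z)\}$;
- *side-pairs* $\{B(y,y'),B(y',y)\}$, which are singletons when $y'=y$.

Distinct pairs of the same kind at $y$ are disjoint. A witness of $Q^*$ is a union of one pair of each kind at the same $y$. We call $x$, $y$ and $z$ its *source*, *center* and *target*.

The three pairs can be chosen independently. So, at every $y$, an HS must intersect all pairs of at least one kind. We say that it *blocks* that kind at $y$.

### Proof of Lemma 16

We use the triangle removal lemma [14]: for every $\eta>0$ there is a $\gamma>0$ such that every graph with $N$ vertices and at most $\gamma N^3$ triangles can be made triangle-free by deleting at most $\eta N^2$ edges. Constants in $\Omega(\cdot)$ below depend only on $\varepsilon$, and $k$ is large.

Start with $B_0=\emptyset$. At step $i$, choose if possible a minimum HS $H_i$ whose set $P_i$ of $B$-tuples outside $B_{i-1}$ has size at least $\varepsilon k$. Obtain $B_i$ from $B_{i-1}$ by adding $B(y,y')$ and $B(y',y)$ for every $B(y,y')\in P_i$.

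Put $s=\lceil\varepsilon k\rceil\le k$. If the process stops after fewer than $s$ steps, its last set serves as $B^*$. Suppose, for a contradiction, that it runs for $s$ steps.

*Step 1: many nearly disjoint witnesses.* Every witness that avoids $H_i\setminus P_i$ contains a tuple of $P_i$. Among these witnesses, choose a maximal family $\mathcal F_i$ in which no two share an endogenous tuple. The endogenous tuples of its members, together with $H_i\setminus P_i$, form an HS. As $H_i$ is minimum, $6|\mathcal F_i|\ge|P_i|\ge\varepsilon k$.

Let $W\in\mathcal F_i$ have center $y$. Its side-pair lies in $B_i\setminus B_{i-1}$. Since $H_i$ misses its in-pair and its out-pair, $H_i$ blocks the side-pairs at $y$. So all side-pairs at $y$ lie in $B_i$, and no member of a later family has center $y$.

Thus members of different families have different centers and disjoint side-pairs. The union $\mathcal F=\bigcup_{i\le s}\mathcal F_i$ has at least $\varepsilon^2k^2/6$ members, and each endogenous $R$-, $T$- or $B$-tuple lies in at most one of them.

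Let $e(W)$ be the set of endogenous $A$-tuples of $W$. It has at most two elements. Since $H_i$ has at most $k$ tuples and intersects every member of $\mathcal F$,
$$\text{for each } i,\text{ at most } k \text{ members } W\in\mathcal F\text{ have } e(W)\cap H_i=\emptyset.\tag{2}$$
Put $V_i=\bigcup_{W\in\mathcal F_i}e(W)$. This is a disjoint union, and $V_i\cap H_i=\emptyset$.

*Step 2: restricting to $O(k)$ $A$-tuples.* By (2), for all but at most $k$ members $W$ we can choose $u(W)\in e(W)\cap H_1$. If $u$ is chosen $n_u$ times, then $u$ belongs to at least $n_u$ of the sets $V_i$. So the number of pairs $(W,i)$ with $u(W)\in V_i$ is at least
$$\sum_{u\in H_1}n_u^2\ \ge\ \frac{(|\mathcal F|-k)^2}{k}=\Omega(k^3).$$
Hence, for some $j$, there are $\Omega(k^2)$ members $W$ with $u(W)\in V_j$, and so with $u(W)\notin H_j$. By (2), all but at most $k$ of them have a second element $v(W)\in e(W)\cap H_j$.

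We obtain a family $\mathcal F'$ of $\Omega(k^2)$ witnesses with $e(W)=\{u(W),v(W)\}$, where $u(W)\in H_1\setminus H_j$ and $v(W)\in H_j$.

*Step 3: many distinct pairs.* Let $\mu(u,v)$ count the $W\in\mathcal F'$ with $(u(W),v(W))=(u,v)$. The members of $\mathcal F'\cap\mathcal F_i$ have distinct pairs, all disjoint from $H_i$. By (2),
$$\sum_{W\in\mathcal F'\cap\mathcal F_i}\mu(u(W),v(W))\le k.$$
Summing over $i$ gives $\sum_{u,v}\mu(u,v)^2\le k^2$. By Cauchy–Schwarz, at least $|\mathcal F'|^2/k^2=\Omega(k^2)$ pairs have $\mu(u,v)>0$.

*Step 4: triangles.* Form a tripartite graph with parts $H_1\setminus H_j$, $H_j$ and $[s]$. Join $u$ to $v$ if $\mu(u,v)>0$, and join a tuple to $i$ if it belongs to $V_i$. Add isolated vertices to reach $3k$ vertices. By (2), each $i$ lies in at most $k$ triangles, so there are at most $k^2$ triangles in all.

For every pair with $\mu(u,v)>0$, choose one $W\in\mathcal F'$ with that pair, say $W\in\mathcal F_i$, and take the triangle $(u,v,i)$. These $\Omega(k^2)$ triangles are edge-disjoint, because the sets $e(W)$ within one $\mathcal F_i$ are disjoint. For large $k$, this contradicts the removal lemma. □

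### Proof of Proposition 17

Fix $\varepsilon\in(0,1]$, let $k\ge\max(k_0,1/\varepsilon)$, and let $\tau(D)\le k$. Take $B^*$ from Lemma 16, and let $Y^*$ be the set of constants occurring in it. Then $|Y^*|\le4\varepsilon k^2$, and the side-pairs at any $y\notin Y^*$ are disjoint from $B^*$.

In this proof, "cause" means most responsible cause. For every cause $t$, fix a minimum HS $H_t$ and a witness $W_t$ with $H_t\cap W_t=\{t\}$. The source, center and target of $t$ are those of $W_t$. We use three facts.

**(F1)** *At most $6k$ causes have a given center $y$.* The set $H_t$ blocks some kind at $y$. That kind has at most $k$ pairs, and $t$ belongs to one of them.

**(F2)** *If $y\notin Y^*$, at most $2\varepsilon k$ causes with center $y$ are $B$-tuples.* For such a cause $t$, the set $H_t$ must block the side-pairs at $y$. So there are fewer than $\varepsilon k$ of these pairs.

**(F3)** *If $A(a)$ is endogenous, a minimum HS contains at most one tuple $R(a,\cdot)$ and at most one tuple $T(\cdot,a)$.* Two such tuples could be replaced by $A(a)$.

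By (F1), at most $24\varepsilon k^3$ causes have their center in $Y^*$. Let $\mathcal C$ be the set of the other causes.

*Claim 1. If $A(a)$ and $A(b)$ are endogenous, at most $16\varepsilon k$ causes in $\mathcal C$ have source $a$ and target $b$.*

We may assume that one of these causes, $t$, differs from $A(a)$ and $A(b)$. Then $H_t$ contains neither of these two tuples. Let $Y$ be the set of centers of the causes in question. By (F3), for all but at most two $y\in Y$, the set $H_t$ contains neither $R(a,y)$ nor $T(y,b)$, and so it blocks the side-pairs at $y$.

It does so with fewer than $\varepsilon k$ tuples in total. So there are at most $2\varepsilon k$ such centers, and their side-pairs together contain at most $2\varepsilon k$ tuples. By (F2), the two exceptional centers contribute at most $4\varepsilon k$ further $B$-tuples. The remaining causes are among $A(a)$, $A(b)$, and the tuples $R(a,y)$ and $T(y,b)$ with $y\in Y$. The total is at most
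$$2\varepsilon k+4\varepsilon k+2+2(2\varepsilon k+2)\le16\varepsilon k.$$

*Claim 2. If $A(a)$ is endogenous, at most $40\varepsilon k^2$ causes in $\mathcal C$ have source $a$. The same holds for target $a$.*

By symmetry, we consider sources. We may assume that one of these causes, $t$, differs from $A(a)$, so that $A(a)\notin H_t$. For each cause $t'$ in question, $H_t$ intersects $W_{t'}$ in one of three ways.

- *In an $R$-tuple or a $B$-tuple.* By (F3) and Lemma 16, this allows at most $1+2\varepsilon k$ centers. By (F1), it gives at most $6k(1+2\varepsilon k)$ causes.
- *In a $T$-tuple.* Each such tuple fixes the center and the target. By (F2), this gives at most $k(4+2\varepsilon k)$ causes.
- *In $A(b)$, where $b$ is the target of $t'$.* By Claim 1, this gives at most $16\varepsilon k^2$ causes.

The sum is $30\varepsilon k^2+10k\le40\varepsilon k^2$, which proves the claim.

Finally, fix any minimum HS. It intersects $W_t$ for every $t\in\mathcal C$. Its $R$-, $T$- and $B$-tuples allow at most $2k$ centers, and so they account for at most $12k^2$ causes. By Claim 2, its $A$-tuples account for at most $80\varepsilon k^3$ causes. Altogether there are at most
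$$24\varepsilon k^3+12k^2+80\varepsilon k^3\le116\,\varepsilon k^3$$
most responsible causes. Since $\varepsilon$ was arbitrary, $M_{Q^*}(k)=o(k^3)$. □
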